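\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\e}{\mathbf e}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\BB}{\mathbb B}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}

\title[Minimax Approximation and Crystallization]{Minimax Approximation, Deep Holes and Crystallization. Estimating the Parameters of a Loaded Die}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The probabilities of an $m$-sided die are estimated from $n$ rolls, the loss being the $q$-th power of the Euclidean error, $1\le q<2$. For even $m$, $(m,q)\ne(2,1)$, and large $n$, we show that the exact solution of the minimax problem is a crystal in a fixed neighborhood of the fair die. There the minimax estimates form a slightly deformed root lattice $A_{m-1}$. The risk has a peak at each deep hole of this lattice, and the heights of the peaks agree up to $e^{-c\sqrt n}$. In that neighborhood every least favorable prior is carried by the peaks and has an atom in each ball of radius $C/n$, so the least possible number of atoms is of order $n^{m-1}$. For a coin and $1<q<2$, this proves the equimax conjecture of Benko, Coroian, Dragnev and Orive on a fixed interval around $1/2$, for large $n$. A weaker form of crystallization is proved for every $m$; for $m=3$ the pattern is a honeycomb.
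\end{abstract}

\maketitle

\section{Introduction}

A loaded die with $m\ge2$ faces is rolled $n$ times. The vector $p$ of the probabilities of its faces, a point of the simplex $S\subset\mathbb R^m$, has to be guessed from the vector $k$ of counts. An estimator is a list $a=(a_k)$ of points of $S$, called \emph{nodes}. Its risk, or \emph{penalty function}, is
\[
D(a;p)=\sum_k b(k;p)\,|a_k-p|^q,\qquad b(k;p)=n!\prod_{i=1}^m\frac{p_i^{k_i}}{k_i!},
\]
where $|\cdot|$ is the Euclidean norm. This defines a zero-sum game. Player II looks for a \emph{minimax estimator}, one that attains $R_n=\min_a\max_pD(a;p)$. Player I looks for a \emph{least favorable prior}, a probability measure $\mu$ that maximizes $\min_a\int D(a;p)\,d\mu(p)$.

For $q=2$ the game was solved by Hodges and Lehmann \cite{HL}, Steinhaus \cite{St} and Trybu{\l}a \cite{Tr}: the optimal penalty is constant, and a Dirichlet distribution is least favorable. For a coin and $q=1$, Benko, Coroian, Dragnev and Orive \cite{BCDO} found a different structure. The optimal penalty attains its absolute maximum in every gap between consecutive nodes. This \emph{equimax property} is an analogue of the Bernstein--Erd\H os characterization of optimal interpolation nodes \cite{Ki,BP}. They conjectured it for all convex losses and asked whether each gap contains only one absolute maximum. They determined the least favorable prior for $n\le2$, and asked about its behavior for large $n$.

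The proof in \cite{BCDO} relies on the order of the real line and on the corner of the absolute value. For a die it is not even clear what a gap should be. We show that the gaps are the \emph{deep holes} of the lattice of nodes, that is, the points farthest from the nodes. Let $m$ be even, $1\le q<2$ and $(m,q)\ne(2,1)$. For large $n$, in a fixed neighborhood of the fair die, the optimal penalty has a peak at every deep hole, these peaks have equal heights up to $e^{-c\sqrt n}$, and Player I must use a positive proportion of them and no other point. For a coin he must use all of them. Theorem \ref{main} gives the precise statement, and Theorem \ref{allm} a weaker one for all $m$.

The mechanism is the following. The loss is singular at the origin, so a lattice of nodes leaves a ripple of height $n^{-q-(m-1)/2}$ on the penalty function. The optimal nodes flatten everything but the ripple, and the prior settles on its crests. The difficulty is that the ripple is much smaller than the penalty, while the prior is exponentially small away from the fair die. The game must therefore be solved to exponential accuracy.

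Earlier asymptotic results work on coarser scales. They give minimax risks for discrete distributions \cite{HJW,KOPS}, or smooth priors that are least favorable to second order \cite{Le,Bi}. Lattice priors are asymptotically least favorable for a sparse normal mean \cite{Jo}, where the spacing is large compared with the noise; here it is much smaller than the noise. For the related capacity-achieving priors there are a heuristic scaling law for the number of atoms \cite{AM} and rigorous bounds, see \cite{BFBD}. We know of no earlier theorem that locates the atoms of an exact least favorable prior for a die and large $n$.

The results are stated in Section 2. Section 3 expands the penalty function, and Section 4 constructs an approximate Nash-equilibrium. Sections 5 and 6 deduce the structure of the exact optimal strategies. Some open questions close the paper.

\section{The minimax estimation}

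Fix $m\ge2$ and $1\le q<2$. Put $d=m-1$, $\ell(z)=|z|^q$, and
\[
H=\Big\{z\in\mathbb R^m:\sum z_i=0\Big\},\qquad \Lambda=\Z^m\cap H,\qquad \e=(1/m,\dots,1/m).
\]
Thus $\Lambda$ is the root lattice $A_{d}$, of covolume $\sqrt m$, and the outcomes lie in $k_0+\Lambda$, where $k_0=(n,0,\dots,0)$. Gradients, integrals and Fourier transforms are taken on $H$. We write $B(p,r)$ for a closed ball and $B_r=B(\e,r)\subset\e+H$. Positive constants $c,C$ may change from line to line and do not depend on $n$.

Let $a$ be minimax, let $f=D(a;\cdot)$, and let $M(f)$ be the set of absolute maxima of $f$. Since $D$ is convex in $a$, the minimax theorem shows that every least favorable prior $\mu$ has Bayes risk $R_n$, and that
\begin{equation}\label{saddle}
\supp\mu\subset M(f),\qquad a_k\ \text{ minimizes }\ \int b(k;p)\,\ell(\cdot-p)\,d\mu(p)\ \text{ on }S.
\end{equation}

We first describe the ripple. There is $c_q>0$ with
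\begin{equation}\label{mix}
\ell(z)=c_q\int_0^\infty(1-e^{-s|z|^2})\,s^{-1-q/2}\,ds .
\end{equation}
Let $\Theta_s(t)=\sum_{v\in\Lambda}e^{-s|t-v|^2}$, let $\overline\Theta_s$ be its mean value, and set
\[
\zeta(t)=c_q\int_0^\infty\big(\overline\Theta_s-\Theta_s(t)\big)\,s^{-1-q/2}\,ds .
\]
This function is continuous and $\Lambda$-periodic. By \eqref{mix}, in the sense of distributions,
\begin{equation}\label{zetader}
\partial^\alpha\zeta(t)=\sum_{v\in\Lambda}\partial^\alpha\ell(t-v)\qquad(|\alpha|=d+4).
\end{equation}
So $\zeta$ is Lipschitz, and real analytic off $\Lambda$. It is not constant, and it is smallest on $\Lambda$ because $\Theta_s$ has positive Fourier coefficients. The set $\cH$ of its absolute maxima is therefore a closed periodic null set disjoint from $\Lambda$. We fix $\omega\in\cH$ and put $\cH_n=k_0+\cH$.

For even $m$ the deep holes of $\Lambda$ form the single coset $\Gamma=(\Z+\frac12)^m\cap H$, see \cite[Ch.~4]{CS}. Baernstein \cite{Ba} proved that for $m=3$ each $\Theta_s$ is smallest at the deep holes. Bachoc, Moustrou, Vallentin and Zimmermann \cite{BMVZ} proved this for all root lattices when $s$ is large. As a tool we need all $s$ and a quadratic bound, so we include a proof for even $m$.

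\begin{lemma}\label{holes}
If $m$ is even, then $\cH=\Gamma$ and $\zeta(t)\le\zeta(\omega)-c\dist(t,\Gamma)^2$. If $m=3$, then $\cH$ is the honeycomb formed by the deep holes.
\end{lemma}

\begin{proof}
The case $m=3$ follows from Baernstein's theorem, since at any other point his inequality is strict for large $s$.

Let $m$ be even. Put $\vartheta(y,\phi)=\sum_{l\in\Z}e^{-s(l-y)^2+il\phi}$ for $0<\phi<\pi$. By Poisson summation,
\[
|\vartheta(y,\phi)|=c(s,\phi)\Big|\sum_l Q^{l^2}w^l\Big|,\qquad Q=e^{-\pi^2/s},\quad w=e^{\pi\phi/s-2\pi iy}.
\]
Jacobi's triple product writes the last sum as a constant times a product of factors $1+re^{\pm2\pi iy}$, with $0<r<1$ independent of $y$. One of them has $r\ge Q$. As $|1+re^{2\pi iy}|^2=(1-r)^2+4r\cos^2\pi y$, we get
\begin{equation}\label{theta}
|\vartheta(y,\phi)|^2\ge|\vartheta(\tfrac12,\phi)|^2(1+4Q\cos^2\pi y).
\end{equation}

For $t\in H$ let $F(w)=\prod_{j=1}^m\sum_{l\in\Z}e^{-s(l-t_j)^2+lw}$. Its constant term as a series in $e^w$ is $\Theta_s(t)$. By the triple product, $F(w)=C\prod_l(1+\alpha_le^w)(1+\alpha_l'e^{-w})$ with positive summable $\alpha_l,\alpha_l'$. Hence $\phi^{-1}\arg F(\xi+i\phi)$ has positive derivative in $\xi$, and tends to $\pm\infty$ as $\xi\to\pm\infty$, uniformly in $\phi$. So $F>0$ on a bounded smooth curve $\xi(\phi)+i\phi$, $0<\phi<\pi$. A primitive of $F$ that is real on the real axis has imaginary part $\pi\Theta_s(t)$ on the line $\operatorname{Im}w=\pi$. Therefore
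\[
\pi\Theta_s(t)=\int_0^\pi|F(\xi(\phi)+i\phi)|\,d\phi .
\]
Since $\sum t_j=0$, we have $F(2s\sigma+i\phi)=e^{sm\sigma^2}\prod_j\vartheta(t_j+\sigma,\phi)$. Also $\sigma^2+\sum_j\cos^2\pi(t_j+\sigma)\ge c\dist(t,\Gamma)^2$ for all real $\sigma$. Thus \eqref{theta} gives
\[
\pi\Theta_s(t)\ge\big(1+c_s\dist(t,\Gamma)^2\big)\int_0^\pi|\vartheta(\tfrac12,\phi)|^m\,d\phi ,
\]
with $c_s>0$ continuous in $s$. If $t$ has $m/2$ coordinates $\frac12$ and $m/2$ coordinates $-\frac12$, then $F(i\phi)=|\vartheta(\frac12,\phi)|^m$. So the last integral is the value of $\pi\Theta_s$ on $\Gamma$. It remains to integrate in $s$.
\end{proof}

For even $m$, then, $\cH_n$ consists of the ``half-integer outcomes'' $j\in(\Z+\frac12)^m$ with $\sum j_i=n$. The following is our main result.

\begin{theorem}\label{main}
Let $m$ be even, $1\le q<2$ and $(m,q)\ne(2,1)$. There are $r,c,C>0$ and, for all large $n$, real analytic maps $A=A^{(n)}:B_{2r}\to S$ with $\|A-\mathrm{id}\|_{C^1}\le Cn^{-1/2}$, such that the following holds for every minimax estimator $a$, with penalty $f$, and every least favorable prior $\mu$.
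\begin{itemize}
\item[(i)] If $k/n\in B_{2r}$, then $|a_k-A(k/n)|\le e^{-c\sqrt n}$.
\item[(ii)] For each $j\in\cH_n$ with $j/n\in B_{2r}$, the function $f$ has a strict local maximum $p_j$ with
\[
|p_j-A(j/n)|\le Cn^{-3/2},\qquad R_n-e^{-c\sqrt n}\le f(p_j)\le R_n .
\]
Every point of $M(f)\cap B_r$, hence of $\supp\mu\cap B_r$, is one of the $p_j$.
\item[(iii)] Every point of $B_r$ is within $C/n$ of an atom of $\mu$.
\item[(iv)] If $m=2$, then every $p_j\in B_r$ is an atom of $\mu$.
\end{itemize}
\end{theorem}

\begin{corollary}
Under the same assumptions, and for large $n$, the smallest size of the support of a least favorable prior lies between $cn^{m-1}$ and $Cn^{m-1}$. For a coin and $1<q<2$, if $k$ is the number of heads and $|k/n-\frac12|\le r/2$, then $(a_k,a_{k+1})$ contains exactly one absolute maximum of $f$. It lies within $O(n^{-3/2})$ of the midpoint.
\end{corollary}

\begin{proof}
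The estimators form a compact convex set of dimension $N=d\binom{n+d}{d}$. By Helly's theorem and compactness, $R_n$ is already the minimax risk on some $N+1$ points of $S$, and these carry a least favorable prior. The rest follows from Theorem \ref{main}.
\end{proof}

\begin{theorem}\label{allm}
Let $m\ge2$ and $1\le q<2$. There are $r>0$ and, for large $n$, real analytic maps $A:B_r\to S$ with $\|A-\mathrm{id}\|_{C^1}=O(n^{-1/2})$ such that, for every fixed $\delta>0$, all least favorable priors satisfy
\[
\mu\{A(x):x\in B_r,\ \dist(nx,\cH_n)\le\delta\}=1-O(n^{-1/2}).
\]
\end{theorem}

\section{The asymptotic behavior of the penalty function}

Put $h=n^{-1/2}$ and $\eta=h^{d+q}$. A quantity is \emph{negligible}, written $\negl$, if it is $O(e^{-c/h})$ for some $c>0$. Let $\BB_r$ be the open ball of radius $r$ about $\e$ in $\e+H_{\mathbb C}$. The dot product is extended bilinearly, $\ell(z)=(z\cdot z)^{q/2}$ near real $z\ne0$, and $b$ is extended by means of Euler's gamma function.

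The normal density on $H$ with the covariance of one roll is
\[
\varphi_x(z)=(2\pi)^{-d/2}\Big(m\prod x_i\Big)^{-1/2}\exp\Big(-\frac12\sum\frac{z_i^2}{x_i}\Big).
\]
For complex $x$ near $\e$ and small $hz,hz'$, Stirling's formula gives
\begin{equation}\label{stirling}
b(n(x+hz);x+hz')=\sqrt m\,h^d\varphi_x(z-z')\,e^{O(h(1+|z|^3+|z'|^3))}.
\end{equation}
Define
\[
\Phi(x,\beta)=\int\ell(z)\varphi_x(z-\beta)\,dz,\qquad
\Psi(x,\beta,\gamma)=\int\nabla\ell(z)\varphi_x(z+\beta)e^{-m\gamma\cdot z}\,dz ,
\]
and $\Phi_0=\Phi(\e,0)$. The function $\Phi(p,0)$ extends continuously to $S$. Let $\hat a_k=k/n$ be the Maximum Likelihood estimator. Uniformly on $S$,
\begin{equation}\label{mle}
h^{-q}D(\hat a;p)\to\Phi(p,0)\le\Phi_0\big(1-\tfrac md|p-\e|^2\big)^{q/2}.
\end{equation}
The limit is the central limit theorem. The inequality is Jensen's, applied to the average over directions, since the covariance has trace $d/m-|p-\e|^2$.

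Now $\Phi$ is even in $\beta$, and every permutation-invariant quadratic form on $H$ is a multiple of $z\cdot z$. Writing $y=x-\e$ and $\lambda=qm\Phi_0/(2d)$, we obtain
\begin{equation}\label{taylor}
\begin{aligned}
\Phi&=\Phi_0+\lambda(\beta\cdot\beta-\kappa^2y\cdot y)+O\big((|y|+|\beta|)^3\big),\\
\Psi&=-2\lambda(\beta+\gamma)+O\big((|y|+|\beta|+|\gamma|)^2\big),
\end{aligned}
\end{equation}
where $\kappa>0$ by \eqref{mle}.

We shall look for nodes $A(k/n)$, and for atoms $P(j/n)$ with weights proportional to $e^{-mU(j/n)/h}$, where $j\in k_0+\omega+\Lambda$ and
\[
A(x)=x+h\beta(x),\qquad P(x)=A(x)+h^2\tau(x),\qquad\gamma=\nabla U .
\]
Here $\beta,\tau,U$ are holomorphic. For a cutoff $\chi$ on $H$ and $t\in H$, put
\begin{align*}
F_x(u)&=b(nx+u;P(x))\,\ell\Big(\frac{A(x+h^2u)-P(x)}h\Big),\\
\cD^\chi(x,t)&=\sum_{u\in\Lambda-t}\chi(hu)F_x(u),\\
\cB^\chi(x)&=\sum_{u\in\Lambda+\omega}\chi(hu)\,e^{m(U(x)-U(x+h^2u))/h}\\
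&\hspace{6em}\times b(nx;P(x+h^2u))\,\nabla\ell\Big(\frac{P(x+h^2u)-A(x)}h\Big).
\end{align*}
Apart from the cutoff, $h^q\cD^\chi(x,nx-k_0)$ is the penalty at $P(x)$, and $\cB^\chi(k/n)=0$ is the Bayes equation for the node $A(k/n)$. The point is to treat the position $x$ and the phase $t$ as independent variables. All our cutoffs have uniformly bounded derivatives of orders $0,\dots,d+4$. Let $c_0=\dist(\omega,\Lambda)/4$.

\begin{lemma}\label{expand}
There is $\varepsilon_0>0$ with the following property. Let $1\le Z\le\varepsilon_0/h$, let $\chi$ vanish for $|z|\ge3Z$, and let $x\in\BB_{\varepsilon_0}$. Suppose that on the complex ball of radius $4hZ$ about $x$ the maps $\beta,\gamma,\tau$ are holomorphic and bounded by $\varepsilon_0$, and that $h(1+|\beta'|+|\gamma'|)\le\varepsilon\le\varepsilon_0$ there. Below, $\beta,\gamma,\tau$ are evaluated at $x$, and all estimates are uniform.

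{\rm(a)} If $\chi=1$ for $|z|\le Z$, then $\cD^\chi(x,\omega)-\Phi(x,\beta)$ and $\cB^\chi(x)-\Psi(x,\beta,\gamma)$ are $O(\varepsilon+e^{-cZ^2})+o(1)$ as $n\to\infty$. Moreover, if $\dist(t,\Lambda)\ge2c_0$,
\begin{equation}\label{ripple}
\cD^\chi(x,t)-\cD^\chi(x,\omega)=\sqrt m\,\eta\,\varphi_x(\beta)\big[\zeta(t+\tau)-\zeta(\omega+\tau)\big]+O(\varepsilon\eta),
\end{equation}
and this may be differentiated twice in $t$. If $x$ is real and the maps are real at real points, \eqref{ripple} itself holds for all $t$.

{\rm(b)} If $\chi=0$ for $|z|\le Z$, then $\cD^\chi(x,\omega)$, $\cB^\chi(x)$ and $\eta^{-1}\nabla_t\cD^\chi(x,\omega)$ are $O(e^{-cZ^2})$.
\end{lemma}

\begin{proof}
Let $u_0$ be real, $c_0\le|u_0|\le3Z/h$, and let $u$ be complex with $|u-u_0|\le|u_0|/10$. Since $n(A(x+h^2u)-P(x))=u-\tau+O(\varepsilon|u|)$, the function $F_x$ is holomorphic there, and \eqref{stirling} yields
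\begin{equation}\label{F}
F_x(u)=\sqrt m\,\eta\,\varphi_x(hu-\beta)\,\ell(u-\tau)+O\big(\varepsilon\eta|u|^qe^{-c|hu|^2}\big).
\end{equation}
Likewise, with $z=hu$, the summand of $\cB^\chi$ is $\sqrt m\,h^d\chi(z)$ times
\[
\nabla\ell(z)\varphi_x(z+\beta)e^{-m\gamma\cdot z}+O\big((\varepsilon+|u|^{-1})|z|^{q-1}e^{-c|z|^2}\big).
\]
The assertions on $\cD^\chi(x,\omega)$ and $\cB^\chi(x)$ follow by comparing Riemann sums with integrals.

For the rest, note that a periodic function whose derivatives of order $d+4$ are $O(\delta)$ differs from a constant by $O(\delta)$ in $C^2$. Let $\chi_*$ be smooth, equal to $0$ for $|u|\le c_0$ and to $1$ for $|u|\ge2c_0$. By \eqref{F} and Cauchy's estimates, the derivatives of order $d+4$ of $\eta^{-1}\chi_*(u)\chi(hu)F_x(u)$ are $O(|u|^{q-d-4}e^{-c|hu|^2})$. Periodizing proves (b).

In case (a) consider
\[
Y(u)=\chi_*(u)\big[\eta^{-1}\chi(hu)F_x(u)-\sqrt m\,\varphi_x(\beta)\ell(u-\tau)\big].
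\]
Its derivatives of order $d+4$ are $O(\varepsilon|u|^{q-d-3})$. For $|u|\le1/h$ this holds because, by \eqref{F}, the bracket is $O(\varepsilon|u|^{q+1})$ on the complex balls above. For $|u|>1/h$ each term contributes $O(|u|^{q-d-4})$, and $|u|^{-1}<h\le\varepsilon$. The periodizations of these derivatives are therefore $O(\varepsilon)$.

Let $\zeta_\tau$ be the periodic function of mean zero whose derivatives of order $d+4$ are the periodizations of those of $\chi_*(-t)\ell(t+\tau)$. It is given by a Fourier series and is holomorphic in $\tau$. We have shown that
\[
\eta^{-1}\sum_{u\in\Lambda-t}\chi_*(u)\chi(hu)F_x(u)-\sqrt m\,\varphi_x(\beta)\zeta_\tau(t)
\]
is constant up to $O(\varepsilon)$ in $C^2$. For real $\tau$, \eqref{zetader} gives
\[
\zeta_\tau(t)=\zeta(t+\tau)-\sum_{u\in\Lambda-t}(1-\chi_*(u))\ell(u-\tau)+\text{const}.
\]
The last sum vanishes if $\dist(t,\Lambda)\ge2c_0$, and then the identity extends to complex $\tau$. This proves \eqref{ripple} for such $t$. In the real case $\eta^{-1}F_x(u)=\sqrt m\,\varphi_x(\beta)\ell(u-\tau)+O(\varepsilon)$ for $|u|\le2c_0$, which gives \eqref{ripple} for all $t$.
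\end{proof}

\section{A constructive approach to the Nash-equilibrium}

We now solve the equilibrium equations near $\e$ up to a negligible error. As in Neishtadt's averaging theorem \cite{Ne}, we make of the order of $1/h$ iterations, each of which shrinks the domain by $O(h)$. Our operators are not local, and their long-range parts are handled by a delay in the iteration.

\begin{proposition}\label{solve}
There is $\rho>0$ such that for large $n$ there are holomorphic $\beta,\tau,U$ on $\BB_{3\rho/4}$, uniformly bounded and real at real points, and a real number $V$, with the following properties. For a cutoff $\chi$ that equals $1$ for $|z|\le h^{-1/2}$ and vanishes for $|z|\ge Ch^{-1/2}$, put $\cD=\cD^\chi$ and $\cB=\cB^\chi$. Then on $\BB_{\rho/2}$,
\[
\cD(x,\omega)=V+\negl,\qquad\cB(x)=\negl,\qquad\nabla_t\cD(x,\omega)=\negl\ \text{ if $m$ is even},
\]
and $\tau=O(h)$. Lemma \ref{expand}{\rm(a)} applies there with $\varepsilon=Ch$. At real points of $\BB_{\rho/2}$ we have $\kappa/2\le\nabla^2U\le2\kappa$. Finally $\beta(\e)\to0$, $\gamma(\e)\to0$ and $V\to\Phi_0$.
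\end{proposition}

\begin{proof}
We treat even $m$, when $\nabla^2\zeta(\omega)$ is negative definite by Lemma \ref{holes}. For odd $m$, take $\tau=0$ and omit all third components. With $\delta=\sqrt\rho$, write
\[
\beta=-\kappa y+\delta\rho\,\xi_1,\qquad\gamma=\kappa y+\delta\rho\,\xi_2,\qquad\tau=\delta\xi_3 .
\]
Let $X_r$ be the Banach space of bounded holomorphic triples $\xi=(\xi_1,\xi_2,\xi_3)$ on $\BB_r$ in which $\xi_2$ is a gradient, with the sup-norm $\|\cdot\|_r$. Always $\rho/2\le r\le2\rho$.

\emph{The linear problem.} Let $\mathsf L\xi=(y\cdot\xi_1/\rho,\ \xi_1+\xi_2,\ \xi_3)$. Given bounded holomorphic $(g_1,g_2,g_3)$, put $g=y\cdot g_2/\rho-g_1+g_1(\e)$ and define $\xi=\mathsf S(g_1,g_2,g_3)$ by
\[
\xi_2=\rho\int_0^1(\nabla g)(\e+sy)\,ds,\qquad\xi_1=g_2-\xi_2,\qquad\xi_3=g_3 .
\]
Then $\xi_2$ is a gradient and $y\cdot\xi_2=\rho g$. Hence $\mathsf{SL}\xi=\xi$ on $X_r$, and $\mathsf{LS}(g_1,g_2,g_3)=(g_1-g_1(\e),g_2,g_3)$.

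The norm of $\mathsf S$ is bounded independently of $\rho$ and $r$. Indeed, $|y\cdot\xi_2|\le\rho|y|\,\|g\|_r/r$ by the Schwarz lemma. If $v$ is a unit vector Hermitian-orthogonal to $y$, the disc with center $\e+sy$, direction $v$ and radius $r\sqrt{1-s^2}$ lies in $\BB_r$. So $|v\cdot\xi_2|\le\pi\rho\|g\|_r/(2r)$.

\emph{The nonlinear maps.} Let $Z\ge1$, $N\ge8Z$ and $I=\lfloor h^{-1/2}\rfloor$. For $0\le i\le I$ let $\chi_i$ equal $1$ for $|z|\le(i+1)Z$ and $0$ for $|z|\ge(i+1)Z+1$. Put
\[
\mathsf G_i\xi=\Big(\frac{\Phi_0-\cD^{\chi_i}(x,\omega)}{2\lambda\kappa\delta\rho^2},\ -\frac{\cB^{\chi_i}(x)}{2\lambda\delta\rho},\ \frac{\nabla^2\zeta(\omega)^{-1}\nabla_t\cD^{\chi_i}(x,\omega)}{\sqrt m\,\eta\,\delta\,\varphi_{\e}(0)}\Big),
\]
and $\mathsf T_0=\mathsf S(\mathsf L-\mathsf G_0)$, $\mathsf T_i=\mathsf S(\mathsf G_{i-1}-\mathsf G_i)$ for $i\ge1$.

Let $r\le\rho$, and let $\xi$ be in the unit ball of $X_{r+(i+1)Nh}$. By Cauchy's estimate, Lemma \ref{expand} applies at each $x\in\BB_r$ with $\varepsilon=1/N$. We use part (a) for $\chi_0$, and part (b), with $iZ$ in place of $Z$, for $\chi_i-\chi_{i-1}$. Together with \eqref{taylor} this gives
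\[
\|\mathsf T_0\xi\|_r\le C\delta+C_\rho\big(N^{-1}+e^{-cZ^2}+o(1)\big),\qquad\|\mathsf T_i\xi\|_r\le C_\rho e^{-c(iZ)^2}.
\]
Choose $\rho$ small, then $Z$, then $N$, then $n$ large, so that $\|\mathsf T_i\xi\|_r\le4^{-i}/8$ for all $i$. Each $\mathsf T_i$ is holomorphic in $\xi$. On the ball of radius $1/2$ it therefore has Lipschitz constant at most $4^{-i-1}$. It also commutes with restriction and with complex conjugation.

\emph{The iteration.} Put $r_j=\rho-jNh$ and $J=\lfloor\rho/(4Nh)\rfloor$. Let $\xi^j=0$ for $j\le0$, and
\[
\xi^{j+1}=\sum_{i=0}^I\mathsf T_i\,\xi^{j-i}\in X_{r_{j+1}}\qquad(0\le j<J).
\]
This is well defined because $r_{j-i}=r_{j+1}+(i+1)Nh$, and all iterates have norm at most $1/6$. The increments $d_j=\|\xi^{j+1}-\xi^j\|_{r_{j+1}}$ satisfy $d_j\le\sum_i4^{-i-1}d_{j-1-i}$ for $j\ge1$. By induction $d_j\le2^{-j}$. So $\xi=\xi^J$ is defined on $\BB_{3\rho/4}$, and
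\[
\|\mathsf{SG}_I\xi\|_{\rho/2}=\Big\|\sum_i(\mathsf T_i\xi^{J-1-i}-\mathsf T_i\xi^J)\Big\|_{\rho/2}\le C2^{-J}.
\]
Applying $\mathsf L$ gives the three equations, with $\chi=\chi_I$ and $V=\cD(\e,\omega)$.

By Cauchy's estimate, $\beta'=-\kappa+O(\delta)$ and $\gamma'=\kappa+O(\delta)$ on $\BB_{2\rho/3}$. So Lemma \ref{expand}(a) now applies with $\varepsilon=Ch$. It gives $\nabla\zeta(\omega+\tau)=O(h)$, whence $\tau=O(h)$. It also gives $\Phi(x,\beta(x))=V+o(1)$ and $\Psi(x,\beta(x),\gamma(x))=o(1)$ on $\BB_{\rho/2}$. Differentiating the first relation at $\e$ and using \eqref{taylor}, we get $|\beta(\e)|\le C|\beta(\e)|^2+o(1)$. Since $|\beta(\e)|\le\delta\rho$, it follows that $\beta(\e)\to0$. Then $V\to\Phi_0$, and the second relation gives $\gamma(\e)\to0$.
\end{proof}

From now on $A$ and $P$ are the maps just constructed. Both are $O(h)$-close to the identity in $C^1$. For real $x\in\BB_{\rho/2}$ and all $t$, \eqref{ripple} becomes
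\begin{equation}\label{profile}
\cD(x,t)=V-\eta\big[\sqrt m\,\varphi_x(\beta)\,(\zeta(\omega)-\zeta(t))+O(h)\big].
\end{equation}
If $m$ is even, then near $\omega$ the Hessian of $\cD(x,\cdot)$ is at most $-c\eta$, and its gradient at $\omega$ is negligible. With \eqref{profile} and Lemma \ref{holes}, this gives
\begin{equation}\label{below}
\cD(x,t)\le V-c\eta\dist(t,\Gamma)^2+\negl\qquad(m\text{ even}).
\end{equation}
By Hoeffding's inequality, the outcomes affected by the cutoff have negligible probability. So if an estimator satisfies $a_k=A(k/n)+\negl$ for all $k/n$ within a fixed distance of $x$, then
\begin{equation}\label{link}
D(a;P(x))=h^q\cD(x,nx-k_0)+\negl .
\end{equation}

The next two lemmas turn the local solution into strategies for the two players.

\begin{lemma}\label{upper}
There is an estimator $\tilde a$ such that $D(\tilde a;p)\le h^q(\Phi_0-c)$ for $p\notin B_{3\rho/8}$, and $D(\tilde a;P(x))\le h^q\cD(x,nx-k_0)+\negl$ for $x\in B_{2\rho/5}$.
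\end{lemma}

\begin{proof}
Let $a^\circ_k=A(k/n)$ if $|k/n-\e|<\rho/2$, and $a_k^\circ=k/n$ otherwise. For a small fixed $\sigma>0$ put
\[
\theta(x)=\big(1+e^{\sigma(\rho/4-|x-\e|)/h}\big)^{-1},\qquad\tilde a_k=(1-\theta(k/n))\,a_k^\circ+\theta(k/n)\,k/n .
\]
If $p\notin B_{3\rho/8}$, then $D(\tilde a;p)=D(\hat a;p)+\negl$, and \eqref{mle} applies. If $p=P(x)\in B_{\rho/8}$, then \eqref{link} applies to $\tilde a$. For the remaining $p=P(x)$, convexity gives
\[
D(\tilde a;p)\le D(a^\circ;p)-\sum_kb(k;p)\,\theta(k/n)\big[\ell(a^\circ_k-p)-\ell(k/n-p)\big].
\]
The function $\log\theta$ has Lipschitz constant $\sigma/h$, and $(k/n-p)/h$ is uniformly sub-Gaussian. So the sum equals $\theta(p)[D(a^\circ;p)-D(\hat a;p)+O(\sigma h^q)]$. Here $D(a^\circ;p)=h^q(\Phi_0+o(1))$, while $D(\hat a;p)\le h^q(\Phi_0-c)$. Thus the sum is positive if $\sigma$ is small, and \eqref{link} for $a^\circ$ finishes the proof.
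\end{proof}

Let $\mu^*$ be the probability measure with mass $\pi(j/n)$ at $P(j/n)$, for $j\in k_0+\omega+\Lambda$ and $j/n\in B_{\rho/4}$, where $\pi$ is a constant multiple of $e^{-mU/h}$. By Proposition \ref{solve},
\begin{equation}\label{weights}
e^{-(C|x-\e|^2+o(1))/h}\le\pi(x)\le e^{-(c|x-\e|^2-o(1))/h}.
\end{equation}
Put $\cR_k(w)=\int b(k;p)\ell(w-p)\,d\mu^*(p)$ and $K=\{k:k/n\in B_{\rho/8}\}$.

\begin{lemma}\label{lower}
Let $a$ be minimax. For $k\in K$ put $\bar a_k=A(k/n)$ and
\[
\mathcal E_k=\cR_k(a_k)-\cR_k(\bar a_k)-\nabla\cR_k(\bar a_k)\cdot(a_k-\bar a_k)\ge0 .
\]
Then $\sum_{k\in K}\mathcal E_k\le R_n-h^qV+\negl$. In particular, $R_n\ge h^qV-\negl$.
\end{lemma}

\begin{proof}
We have $\nabla\cR_k(\bar a_k)=-h^{q-1}\pi(k/n)\cB(k/n)+\negl$, which is negligible. By \eqref{weights}, $\mu^*$ gives negligible mass to the complement of $B_{\rho/16}$. Since $\cD(j/n,\omega)=V+\negl$, it follows that $\sum_{K}\cR_k(\bar a_k)=h^qV+\negl$. Finally, $\sum_K\cR_k(a_k)\le\int D(a;p)\,d\mu^*\le R_n$.
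\end{proof}

\begin{proof}[Proof of Theorem \ref{allm}]
Take $r=0.45\rho$. By Lemma \ref{upper} and \eqref{profile}, $D(\tilde a;\cdot)\le h^q(V+C\eta h)$ on $S$. As $P-A=O(h^3)$, we also have $D(\tilde a;\cdot)\le h^q(V-c_\delta\eta)$ outside the set in the theorem. But $\int D(\tilde a;p)\,d\mu\ge R_n\ge h^qV-\negl$. So the complement of that set has mass $O(h)$.
\end{proof}

In the same way, $\int D(\hat a;p)\,d\mu\ge R_n$ and \eqref{mle} show that least favorable priors converge weakly to the point mass at $\e$.

\section{The optimal strategy of Player II}

In this section and the next, $m$ is even and $(m,q)\ne(2,1)$, so that $d+q>2$. Let $a$ be minimax, with penalty $f$, and let $\mu$ be least favorable.

\begin{proposition}\label{nodes}
We have $R_n=h^qV+\negl$, and there is $r_1>0$ such that:
\begin{itemize}
\item[(i)] $a_k=A(k/n)+\negl$ for $k/n\in B_{r_1}$;
\item[(ii)] each point of $M(f)\cap B_{r_1/3}$ is at a negligible distance from some $P(j/n)$, $j\in\cH_n$;
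\item[(iii)] for $k/n\in B_{r_1/4}$,
\[
\int b(k;p)\,\nabla\ell(A(k/n)-p)\,d\mu(p)=\negl\cdot\int b(k;p)\,d\mu(p).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Lemma \ref{upper} and \eqref{below} give $R_n\le h^qV+\negl$. By Lemma \ref{lower} equality holds, and $\mathcal E_k\le Ce^{-c_1/h}$ for $k\in K$, with some $c_1>0$.

Let $k/n\in B_{r_1}$. Choose $d+1$ atoms $P(j/n)$ of $\mu^*$ such that the points $j-k$ are the vertices of a fixed nondegenerate simplex. By \eqref{weights} and \eqref{stirling}, their coefficients in $\cR_k$ are at least $e^{-(Cr_1^2+o(1))/h}$. Along any line in $S$, the second derivative of $\sum_j\ell(\cdot-P(j/n))$ is at least $c/n^2$. For $q>1$ this is clear. For $q=1$ we have $d\ge2$, so the line misses one of the atoms by at least $c/n$; and the second derivative of $|w-p|$ is the squared distance from $p$ to the line, divided by $|w-p|^3$. Hence
\[
\mathcal E_k\ge e^{-(Cr_1^2+o(1))/h}\,|a_k-A(k/n)|^2 ,
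\]
and (i) follows if $Cr_1^2<c_1/2$.

Now \eqref{link} applies to $a$ for $x\in B_{r_1/2}$, and \eqref{below} gives (ii). In particular, the nodes in (iii) are interior points of $S$ at distance at least $c/n$ from $\supp\mu$. By \eqref{saddle}, $\int b(k;p)\nabla\ell(a_k-p)\,d\mu=0$, and (iii) follows from (i).
\end{proof}

\section{The optimal strategy of Player I}

It remains to recover the prior from the Bayes equations of Proposition \ref{nodes}(iii). We use rescaling and a Liouville theorem, as in Simon's proof of the Schauder estimates \cite{Si}. Write $\varphi_x(z)=\varphi_x(0)e^{-z\cdot Q_xz/2}$ and $\langle z\rangle=1+|z|$.

\begin{lemma}\label{liouville}
There is $\epsilon>0$ such that, for real $x$ near $\e$, every measurable $g$ with $|g(z)|\le Ce^{2\epsilon|z|}$ and $(\varphi_x\nabla\ell)*g=0$ is constant almost everywhere.
\end{lemma}

\begin{proof}
Put $C_s=(Q_x+2s)^{-1}$. By \eqref{mix}, the Fourier transform of $\varphi_x\nabla\ell$ is a nonzero multiple of $\mathsf M(\xi)\xi$, where
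\[
\mathsf M(\xi)=\int_0^\infty(\det C_s)^{1/2}e^{-\xi\cdot C_s\xi/2}\,C_s\,s^{-q/2}\,ds .
\]
The matrix $C_s$ is comparable to $(1+s)^{-1}$. Hence $\mathsf M(\xi)\ge c\langle\xi\rangle^{-d-q}$ for real $\xi$, and $|\mathsf M(\xi)|\le C\langle\xi\rangle^{-d-q}$ for $|\operatorname{Im}\xi|\le1$. By Cauchy's estimate, $\mathsf M^{-1}$ is holomorphic and of polynomial growth in a tube $|\operatorname{Im}\xi|<4\epsilon$.

For $s>0$, the matrix $e^{-s\xi\cdot\xi}\mathsf M(\xi)^{-1}$ is thus the Fourier transform of a function that is $O(e^{-3\epsilon|z|})$. Convolving the equation with this function shows that each Gaussian smoothing of $g$ has zero gradient.
\end{proof}

Since $\beta(\e)\to0$, we can fix $r_2\le r_1/5$ so that, for large $n$, Lemma \ref{liouville} applies and $|Q_x\beta(x)|\le\epsilon/2$ on $B_{r_2}$. Consider a sequence $n\to\infty$, least favorable priors $\mu=\mu_n$, and scales $L=L_n$ of one of two kinds:
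\[
\text{(A)}\quad L\to\infty,\ \ hL\to0;\qquad\qquad\text{(B)}\quad m=2,\ \ L=1 .
\]

\begin{lemma}\label{blowup}
Let $\bar k$ be outcomes with $\bar k/n\in B_{r_2}$, let $\bar p=A(\bar k/n)$, and let $W=W_n>0$. Let $\nu$ be the image of $\mu/W$ under $p\mapsto y=n(p-\bar p)$, and suppose that
\begin{equation}\label{growth}
\nu(B(y,L))\le CL^de^{\epsilon h|y|}\qquad(y\in H).
\end{equation}
Then along a subsequence there are $w_0\ge0$ and $\theta\in H$, $|\theta|\le\epsilon/2$, such that, in the sense of vague convergence:
\begin{itemize}
\item[(i)] the image of $h^d\nu$ under $y\mapsto hy$ tends to $w_0e^{\theta\cdot z}dz$;
\item[(ii)] the image of $L^{-d}\nu$ under $y\mapsto y/L$ tends to $w_0\,dz$ in case {\rm(A)}, and to $\sqrt2\,w_0\sum_{j\in\Gamma}\delta_j$ in case {\rm(B)}.
\end{itemize}
\end{lemma}

\begin{proof}
With $p=\bar p+y/n$, put
\[
E(v,y)=\prod_i(p_i/\bar p_i)^{\bar k_i+v_i},\qquad\alpha(v)=n\big(A((\bar k+v)/n)-\bar p\big).
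\]
Both are holomorphic in $v$. Let $|v|\le C/h$ and $x'=(\bar k+\operatorname{Re}v)/n$. In terms of relative entropy, $\log|E|=n\KL(x'\|\bar p)-n\KL(x'\|p)$. Pinsker's inequality then gives the first of the bounds
\begin{equation}\label{E}
|E(v,y)|\le Ce^{-c|hy|^2},\qquad\alpha(v)=v+O(h|v|).
\end{equation}
Since $E(v,y)=b(\bar k+v;p)/b(\bar k+v;\bar p)$, Proposition \ref{nodes}(iii) reads
\begin{equation}\label{bayes}
\int E(v,y)\,\nabla\ell(\alpha(v)-y)\,d\nu(y)=\negl\qquad(v\in\Lambda,\ |v|\le C/h).
\end{equation}

\emph{Step 1: the scale $1/h$.} Pass to a subsequence along which $\bar k/n\to x$, $\beta(\bar k/n)\to\beta$, and both measures converge. By \eqref{growth}, the limit in (i) has a density $g\le Ce^{\epsilon|z|}$, and the limit $\nu_\infty$ in (ii) gives uniformly bounded mass to unit balls. Letting $hv\to s$ in \eqref{bayes} and using \eqref{stirling}, we obtain
\[
\int\varphi_x(s-z-\beta)\,\nabla\ell(s-z)\,g(z)\,dz=0\qquad(s\in H).
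\]
With $\theta=Q_x\beta$, Lemma \ref{liouville} applies to $g(z)e^{-\theta\cdot z}$. This proves (i).

\emph{Step 2: test functions.} Let $\chi\ne0$ be smooth and radial, supported in the unit ball, with $\hat\chi\ge0$. The field $X=\nabla\Delta^{d+2}\chi$ annihilates polynomials of degree at most $2d+4$. Put
\[
\psi(y)=\int X(v)\cdot\nabla\ell(v-y)\,dv .
\]
Then $\psi$ is continuous, radial and $O(\langle y\rangle^{-2d-4})$. Its Fourier transform is a nonzero multiple of $|\xi|^{d+6-q}\hat\chi(\xi)$, so it has one sign and vanishes at $0$.

Write $\psi_\sigma=\sigma^{-d}\psi(\cdot/\sigma)$, and similarly for other functions. As in Calder\'on's reproducing formula, let
\[
\phi(y)=\int_1^\infty\psi_\sigma(y)\,\frac{d\sigma}\sigma=-\int_0^1\psi_\sigma(y)\,\frac{d\sigma}{\sigma};
\]
the two expressions agree for $y\neq0$ because $\psi$ is radial with integral zero. Thus $\phi$ is continuous and $O(\langle y\rangle^{-d-1})$. Its integral is $\int_0^\infty\hat\psi(s\xi)\,ds/s\ne0$, where $|\xi|=1$, and we scale $X$ to make it $1$. Note that $\phi_{\sigma_1}-\phi_{\sigma_2}=\int_{\sigma_1}^{\sigma_2}\psi_\sigma\,d\sigma/\sigma$.

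\emph{Step 3: intermediate scales.} Let $\sigma_0\le\sigma\le c/h$, with $\sigma_0$ large and $c$ small. On $\Lambda\cap B(0,\sigma)$, subtract from $X(v/\sigma)$ its orthogonal projection onto the polynomials of degree at most $2d+4$. The result $X_\sigma(v)=X(v/\sigma)+O(1/\sigma)$ annihilates these polynomials exactly. By \eqref{bayes}, the function
\[
G_\sigma(y)=\sqrt m\,\sigma^{1-d-q}\sum_vE(v,y)\,X_\sigma(v)\cdot\nabla\ell(\alpha(v)-y)
\]
has negligible $\nu$-integral.

We bound $\mathcal Q=|G_\sigma(y)-E(0,y)\psi(y/\sigma)|$ in two ways. First, \eqref{E} gives $\alpha(v)=v+O(1)$ and, by Cauchy's estimate, $E(v,y)-E(0,y)=O(h\sigma e^{-c|hy|^2})$. Also $\nabla^2\ell$ is locally integrable. Comparing the sum with the integral, we get
\[
\mathcal Q\le C(\sigma^{-1}+h\sigma)\,\langle y/\sigma\rangle\,e^{-c|hy|^2}.
\]
Second, let $|y|\ge C\sigma$. The function $v\mapsto E(v,y)\nabla\ell(\alpha(v)-y)$ is holomorphic and $O(|y|^{q-1}e^{-c|hy|^2})$ on a ball of radius $c\min(|y|,1/h)$. Subtracting its Taylor polynomial of degree $2d+4$, and decreasing $c$, we get
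\[
\mathcal Q\le C\langle y/\sigma\rangle^{-2d-4}e^{-c|hy|^2},
\]
which is also true for $|y|\le C\sigma$.

Take the geometric mean of the two bounds and use \eqref{growth}. For fixed $s>0$ and $\sigma\ge sL$ this gives $|\int\psi_\sigma E(0,\cdot)\,d\nu|\le C_s(\sigma^{-1}+h\sigma)^{1/2}$. Integration in $\sigma$ yields
\begin{equation}\label{scales}
\Big|\int(\phi_{\sigma_1}-\phi_{\sigma_2})\,E(0,\cdot)\,d\nu\Big|\le C_s\big(\sigma_1^{-1/2}+(h\sigma_2)^{1/2}\big)
\end{equation}
for $\max(\sigma_0,sL)\le\sigma_1\le\sigma_2\le c/h$. Take $\sigma_2=s'/h$, let $n\to\infty$, and then let $s'\to0$. By (i), the term with $\phi_{\sigma_2}$ tends to $w_0$.

In case (A), take $\sigma_1=sL$. Then \eqref{scales} gives $\int\phi_s\,d\nu_\infty=w_0$. Moving $\bar k$ by $O(L)$ preserves \eqref{growth} and the limit in (i). So $\phi_s*\nu_\infty\equiv w_0$ for every $s>0$, and letting $s\to0$ proves (ii).

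\emph{Step 4: case {\rm(B)}.} Now \eqref{scales} gives $\int\phi_\sigma\,d\nu_\infty\to w_0$ as $\sigma\to\infty$. By Proposition \ref{nodes}(ii), $\nu_\infty=\sum_{j\in\Gamma}w_j\delta_j$, and the $w_j$ are bounded. It suffices to show that they are all equal.

Identify $\Lambda$ with $\Z$, and put $\Omega(u)=|u|^{q-1}\operatorname{sgn}u$. Take second differences in $v$ in \eqref{bayes}. By the Taylor argument of Step 3, the integrand is $O(\langle y\rangle^{q-3}e^{-c|hy|^2})$, so we may pass to the limit. We find that $(w_j)$ is annihilated by convolution with the summable sequence $g_{i+1}-g_i$, where $g_i=\Omega(i+\frac12)-\Omega(i-\frac12)$.

The sequence $g_i$ is even and tends to $0$. It is convex for $i\ge1$, and
\[
g_0-2g_1+g_2=2^{1-q}\big(4-3\cdot3^{q-1}+5^{q-1}\big)>0 ,
\]
because the bracket decreases on $1\le q\le2$ and vanishes at $q=2$. Summing by parts twice, we write $\sum g_le^{il\xi}$ as a combination of Fej\'er kernels with nonnegative coefficients, in which the constant kernel has a positive coefficient. So the Fourier transform of $g_{i+1}-g_i$ vanishes only at $0$. By Wiener's theorem, the Fourier transform of a bounded sequence annihilated by a summable one is supported on the zeros of the transform of the latter. Thus $(w_j)$ is a bounded polynomial, hence a constant.
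\end{proof}

\begin{proposition}\label{dense}
There is $C$ such that, for large $n$, every least favorable $\mu$ and every $p^0\in B_{r_2/3}$,
\[
\mu(B(p^0,C/n))>0,\qquad\mu(B(p^0,Ch))\ge e^{-C/h}.
\]
If $m=2$ and $p^0=P(j/n)$ with $j\in\cH_n$, then also $\mu(B(p^0,1/(2n)))>0$.
\end{proposition}

\begin{proof}
Consider any sequence of $n,\mu,p^0$ and any scales $L$ of kind (A) or (B). Put $w(p)=\mu(B(p,L/n))$, and let $p^1$ maximize $w(p)e^{-\epsilon|p-p^0|/h}$. Since $\mu$ concentrates at $\e$, some point $p'=\e+o(1)$ has $w(p')\ge cn^{-d}$. Comparing with $p'$ and using $w\le1$, we get $|p^1-\e|\le2r_2/3+o(1)$ and $w(p^1)\ge e^{-C/h}$. By maximality,
\begin{equation}\label{max}
w(p)\le w(p^1)\,e^{\epsilon(|p-p^0|-|p^1-p^0|)/h}\le w(p^1)\,e^{\epsilon|p-p^1|/h}.
\end{equation}
So Lemma \ref{blowup} applies with $\bar p$ within $C/n$ of $p^1$ and $W=w(p^1)/L^d$. The limit in its part (ii) is not zero, so $w_0>0$.

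Suppose that $|p^1-p^0|/h\to\infty$ along a subsequence, and let $\mathbf n$ be a limit of the direction from $p^1$ to $p^0$. The first inequality in \eqref{max} gives $w_0e^{\theta\cdot z}\le Ce^{-\epsilon\,\mathbf n\cdot z}$ for all $z$. This is impossible, as $|\theta|\le\epsilon/2$. Hence $p^1-p^0=O(h)$. The sequence was arbitrary, so the choice $L=n^{1/4}$ proves the second inequality of the proposition.

We can now apply Lemma \ref{blowup} with the same $W$ and with $\bar p$ within $C/n$ of $p^0$. The limit in (i) is a translate of the previous one, so it is not zero. By (ii), along a subsequence, $\mu(B(p^0,L/n))>0$ in case (A), and $\mu(B(p^0,1/(2n)))>0$ in case (B) if $p^0=P(j/n)$. As $L$ may tend to infinity arbitrarily slowly in case (A), the remaining assertions follow by contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is Proposition \ref{nodes}(i). We next show that the other nodes stay away from $\e$.

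Let $x=k/n\notin B_{r_1}$, and put $I(p)=\KL(x\|p)$, so that $b(k;p)=b(k;x)e^{-nI(p)}$. The function $I$ is convex, uniformly Lipschitz near $\e$, and satisfies $I(x)=0$ and $I(\e)\ge r_1^2/2$. So the point $p^0$ of the segment $[\e,x]$ at distance $r_2/4$ from $\e$ has $I(p^0)\le I(\e)-3c_2$, with $c_2>0$ independent of $k$ and $n$. By Proposition \ref{dense}, the posterior distribution given $k$ puts mass $1-O(e^{-cn})$ on the convex set $\{I\le I(\e)-c_2\}$. This set lies in a half-space $(p-\e)\cdot\mathbf n\ge c_3$, with $|\mathbf n|=1$ and a small uniform $c_3>0$. If $|a_k-\e|\le c_3/2$, moving $a_k$ in the direction $\mathbf n$ would decrease the posterior loss, contrary to \eqref{saddle}. Hence $a_k\notin B_{c_3/2}$.

Fix $r<\min(r_2,c_3)/10$. Let $j\in\cH_n$ with $j/n\in B_{2r}$, and let $|nx-j|\le c_4$, with $c_4$ small. All nodes are then at distance at least $c/n$ from $P(x)$. Differentiating the sums in \eqref{link} therefore costs only powers of $n$, and \eqref{link} holds for $f$ together with two derivatives in $x$.

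For complex $x$ and for $t$ near $\omega$, both $\cD-V$ and $\nabla_t\cD$ are $O(\eta)$ by \eqref{ripple}. By Cauchy's estimate, so are their derivatives in $x$. Thus the Hessian of $x\mapsto f(P(x))$ is
\[
h^q\eta\,n^2\big[\sqrt m\,\varphi_x(\beta)\,\nabla^2\zeta(nx-k_0)+O(h)\big],
\]
which is negative definite. By Proposition \ref{solve}, the gradient at $x=j/n$ is negligible, and the value there is $R_n+\negl$. So $f$ has exactly one local maximum $p_j$ in this neighborhood, and
\[
p_j=P(j/n)+\negl=A(j/n)+O(h^3).
\]
Together with Proposition \ref{nodes}(ii), this proves (ii). In particular $\mu$ is atomic on $B_r$, so Proposition \ref{dense} gives (iii) and (iv), after increasing $C$.
\end{proof}

\section{Conclusions and further remarks}

For the losses and dice of Theorem \ref{main}, the equimax phenomenon of \cite{BCDO} persists near the fair die for large $n$, with deep holes in place of gaps. By \eqref{profile} and \eqref{link}, the peaks are separated by valleys of depth of order $n^{-q-d/2}$, far larger than the differences between their heights. Several questions are not settled here.

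\begin{itemize}
\item For even $m\ge4$ we have not proved that \emph{every} peak is an absolute maximum, only that a positive proportion are. Step 4 of Lemma \ref{blowup} has no direct analogue: by central symmetry, all weights on $\Gamma$ that are periodic under $2\Lambda$ solve the limiting Bayes equations.

\item For odd $m$ there are two classes of deep holes, and we have proved only Theorem \ref{allm}. We have not identified $\cH$ for odd $m\ge5$. For $m=3$ we do not know how the prior divides its mass between the two halves of the honeycomb.

\item The radius $r$ is not explicit, and we say nothing about the structure of the optimal strategies outside $B_r$. In particular, the conjecture of \cite{BCDO} on the whole interval, or for general convex losses, is not decided by our results.

\item The restriction $q<2$ cannot simply be dropped, since for $q=2$ the ripple vanishes and a continuous prior is least favorable. For $2<q<4$ the Fourier transform of $\ell$ has the opposite sign, which suggests that the peaks move from the holes to the nodes.
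\end{itemize}

\begin{thebibliography}{99}

\bibitem{AM} M. C. Abbott and B. B. Machta, \emph{A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit}, J. Stat. Phys. 176 (2019), 214--227.

\bibitem{BMVZ} C. Bachoc, P. Moustrou, F. Vallentin and M. C. Zimmermann, \emph{Polarization of lattices: stable cold spots and spherical designs}, arXiv:2502.08819.

\bibitem{Ba} A. Baernstein II, \emph{A minimum problem for heat kernels of flat tori}, in: Extremal Riemann Surfaces, Contemp. Math. 201, Amer. Math. Soc., 1997, 227--243.

\bibitem{BFBD} M. Baniasadi, A. Favano, L. Barletta and A. Dytso, \emph{An improved lower bound on support size of capacity-achieving inputs for the binomial channel}, arXiv:2605.12472.

\bibitem{BCDO} D. Benko, D. Coroian, P. Dragnev and R. Orive, \emph{Probability, minimax approximation, and Nash-equilibrium. Estimating the parameter of a biased coin}, Electron. Trans. Numer. Anal. 50 (2018), 109--128.

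\bibitem{Bi} P. J. Bickel, \emph{Minimax estimation of the mean of a normal distribution when the parameter space is restricted}, Ann. Statist. 9 (1981), 1301--1309.

\bibitem{BP} C. de Boor and A. Pinkus, \emph{Proof of the conjectures of Bernstein and Erd\H os concerning the optimal nodes for polynomial interpolation}, J. Approx. Theory 24 (1978), 289--303.

\bibitem{CS} J. H. Conway and N. J. A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd ed., Springer, 1999.

\bibitem{HJW} Y. Han, J. Jiao and T. Weissman, \emph{Minimax estimation of discrete distributions under $\ell_1$ loss}, IEEE Trans. Inform. Theory 61 (2015), 6343--6354.

\bibitem{HL} J. L. Hodges and E. L. Lehmann, \emph{Some problems in minimax point estimation}, Ann. Math. Statist. 21 (1950), 182--197.

\bibitem{Jo} I. M. Johnstone, \emph{On minimax estimation of a sparse normal mean vector}, Ann. Statist. 22 (1994), 271--289.

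\bibitem{KOPS} S. Kamath, A. Orlitsky, D. Pichapati and A. T. Suresh, \emph{On learning distributions from their samples}, Proc. 28th Conference on Learning Theory, 2015, 1066--1100.

\bibitem{Ki} T. A. Kilgore, \emph{A characterization of the Lagrange interpolating projection with minimal Tchebycheff norm}, J. Approx. Theory 24 (1978), 273--288.

\bibitem{Le} B. Ya. Levit, \emph{On asymptotic minimax estimates of the second order}, Theory Probab. Appl. 25 (1980), 552--568.

\bibitem{Ne} A. I. Neishtadt, \emph{The separation of motions in systems with rapidly rotating phase}, J. Appl. Math. Mech. 48 (1984), 133--139.

\bibitem{Si} L. Simon, \emph{Schauder estimates by scaling}, Calc. Var. Partial Differential Equations 5 (1997), 391--407.

\bibitem{St} H. Steinhaus, \emph{The problem of estimation}, Ann. Math. Statist. 28 (1957), 633--648.

\bibitem{Tr} S. Trybu{\l}a, \emph{Some problems of simultaneous minimax estimation}, Ann. Math. Statist. 29 (1958), 245--253.

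\end{thebibliography}

\end{document}
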